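\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{main-theorem}{Main Theorem}
\newtheorem*{known}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{corollary}{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\V}{\mathsf{V}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\tS}{\mathtt{S}}
\newcommand{\tC}{\mathtt{C}}
\newcommand{\tD}{\mathtt{D}}
\newcommand{\tU}{\mathtt{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Nk}{\mathcal{N}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\Pal}{\mathrm{Pal}}
\newcommand{\old}{\mathrm{old}}

\title{When the $\mu$-calculus' Alternation Hierarchy is Strict\\ over the Fusion of Two Non-Trivial Frame Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

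\begin{document}
\maketitle

\begin{abstract}
The alternation hierarchy of the modal $\mu$-calculus is strict over all Kripke frames, but it can collapse over smaller classes.
Consider two classes of unimodal frames, each closed under isomorphic copies and disjoint unions, and each containing an edge between distinct worlds.
Pacheco proved that the hierarchy is strict over their fusion if one class contains a fork or a path on three worlds, and conjectured that it collapses otherwise.
We determine exactly when it is strict.
There is one further case: both classes contain cycles of length two, and in one class such cycles meet both a reflexive and an irreflexive world.
This refutes the conjecture.
In all remaining cases, the hierarchy collapses to a fixed level which does not depend on the classes.
\end{abstract}

\section{Introduction}
The alternation hierarchy sorts the formulas of the modal $\mu$-calculus by the number of alternations between mutually dependent least and greatest fixed-points.
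It is strict over all frames \cite{bradfield}, over binary trees \cite{arnold}, and over finite symmetric frames \cite{dl-sym}.
It collapses over transitive frames \cite{af}, over finite frames with strongly connected components of bounded size \cite{dl-scc}, and over words and other structures with bounded bottlenecks \cite{gkl}.

The \emph{fusion} $\F_0\otimes\F_1$ of two classes of unimodal frames consists of the frames $\langle W,R_0,R_1\rangle$ with $\langle W,R_i\rangle\in\F_i$ for $i=0,1$.
Following \cite{pacheco}, a pattern such as $\circ\leftarrow\circ\to\circ$ is a \emph{subframe} of a class if some frame of the class has the displayed edges, and possibly others, on pairwise distinct worlds.
A class is \emph{non-trivial} if $\circ\to\circ$ is a subframe of it.
Our starting point is the following result.

\begin{known}[Pacheco \cite{pacheco}]
Let $\F_0$ and $\F_1$ be non-trivial classes closed under isomorphic copies and disjoint unions.
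If $\circ\leftarrow\circ\to\circ$ or $\circ\to\circ\to\circ$ is a subframe of $\F_0$, then the alternation hierarchy is strict over $\F_0\otimes\F_1$.
\end{known}

Pacheco also proved strictness for every fusion of three such non-trivial classes, with no further hypothesis.
For two classes he conjectured that his hypotheses are optimal: when neither class contains either pattern, every formula should be equivalent to one of alternation depth~$1$.\footnote{The proviso on the patterns is left implicit in the printed conjecture.}
We show that one case is missing, and that it is the only one.

A \emph{$2$-cycle} is a pair of distinct worlds which access each other.
A class is \emph{mixed} if some reflexive world lies on a $2$-cycle and some irreflexive world lies on a $2$-cycle, possibly in different frames.

\begin{main-theorem}
Let $\F_0$ and $\F_1$ be non-trivial classes of unimodal Kripke frames closed under isomorphic copies and disjoint unions.
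The alternation hierarchy is strict over $\F_0\otimes\F_1$ if and only if, up to exchanging the two classes,
\begin{enumerate}
\item $\circ\leftarrow\circ\to\circ$ is a subframe of $\F_0$; or
\item $\circ\to\circ\to\circ$ is a subframe of $\F_0$; or
\item $\F_0$ is mixed and some frame of $\F_1$ has a $2$-cycle.
\end{enumerate}
In all other cases, every $\mu$-formula is equivalent over $\F_0\otimes\F_1$ to a formula in $\Sigma^\mu_{n_*}$, where $n_*$ is an absolute constant.
\end{main-theorem}

\begin{corollary}
The hierarchy is strict over $\F\otimes\F$, where $\F$ is the class of symmetric frames whose connected components have at most two worlds.
On the other hand, suppose each class in the Main Theorem consists only of transitive, only of reflexive, or only of irreflexive frames.
Then the hierarchy is strict iff Item~1 or Item~2 holds for one of the classes.
\end{corollary}

The sufficiency of Items 1 and 2 is Pacheco's theorem, which we use as it stands.
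We prove the sufficiency of Item 3 and the collapse.
We do not determine the least possible $n_*$.

The proof in \cite{pacheco} encodes parity games as models and then diagonalizes.
When Items 1 and 2 fail, every model unravels to a line, so this encoding is not available.
What we use instead is that a formula cannot tell directly whether a world is reflexive.
We hide markers at many scales in the pattern of loops along a line, and show that each scale costs one alternation.
For the collapse, we contract a line in boundedly many stages, and then let the players certify the winner of the contracted game.

Several tools are adapted from earlier work.
We summarize parts of games by promises, as Walukiewicz does for pushdown games \cite{walukiewicz}.
Semigroups with involution were applied to undirected words in \cite{gmg}.
The contraction is an induction on Green's relations in the tradition of Simon's factorization theorem \cite{simon,colcombet}.
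The certificates extend a pigeonhole argument of D'Agostino and Lenzi \cite{dl-scc}.

\paragraph{Outline}
Section \ref{sec:prelim} fixes definitions and recalls standard results.
Section \ref{sec:boxes} describes evaluation games on lines by a finite semigroup.
Sections \ref{sec:formulas} and \ref{sec:strict} define the witnesses for Item 3 and prove strictness.
Sections \ref{sec:contract} and \ref{sec:collapse} prove the collapse.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Alternation Hierarchy}
We use $\mu$-formulas in negation normal form, with $\top$, $\bot$, and modalities $\Diamond_i,\Box_i$ for $i=0,1$.
The class $\Sigma^\mu_0=\Pi^\mu_0$ consists of the fixed-point-free formulas.
We obtain $\Sigma^\mu_{n+1}$ by closing $\Sigma^\mu_n\cup\Pi^\mu_n$ under $\land$, $\lor$, modalities, $\mu$, and capture-free substitution.
We obtain $\Pi^\mu_{n+1}$ in the same way with $\nu$.
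The hierarchy is \emph{strict} over a class if, for every $n$, some formula in $\Sigma^\mu_{n+1}\cup\Pi^\mu_{n+1}$ has no equivalent in $\Sigma^\mu_n\cup\Pi^\mu_n$ over that class.

\paragraph{Automata and games}
An \emph{automaton} has finitely many states, one of them initial.
Each state has a priority and a transition, which is $\top$, $\bot$, a literal, $q\lor q'$, $q\land q'$, $\Diamond_iq$, or $\Box_iq$.
In the last two cases the state is \emph{$i$-modal}.
In the evaluation game on a model, Verifier ($\V$) resolves $\lor$ and $\Diamond_i$, and Refuter ($\R$) resolves $\land$ and $\Box_i$.
$\V$ wins an infinite play iff the highest priority seen infinitely often is even.

We use the following standard facts \cite{an,gtw}.
Parity games are positionally determined.
Automata are invariant under bisimulation.
For $k\geq1$, the class $\Pi^\mu_k$ has the same expressive power as the automata whose priorities lie in an interval of $k$ integers with even maximum; for $\Sigma^\mu_k$ the maximum is odd.
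The winning region of such an automaton is a nested vectorial fixed-point $\eta_k\bar Y_k\dots\eta_1\bar Y_1.F$.
Here $F$ is the tuple of transitions, and there is one block for each priority, with $\nu$ for even and $\mu$ for odd priorities.

\paragraph{Fusions}
A class is \emph{thin} if neither $\circ\leftarrow\circ\to\circ$ nor $\circ\to\circ\to\circ$ is a subframe of it.
A \emph{line} is a bimodal frame on $\mathbb Z$ in which every $R_i$-edge is a loop or joins $n$ and $n+1$ for some $n\equiv i\pmod 2$.
Such a pair $\{n,n+1\}$, with its $R_i$-edges, is an \emph{$i$-junction}.
A junction which is a $2$-cycle has one of four \emph{types}:
\[
\tS\text{: no loops},\quad \tC\text{: both loops},\quad \tD\text{: only the left loop},\quad \tU\text{: only the right loop}.
\]

\begin{lemma}\label{lem:lines}
Let $\F_0,\F_1$ be thin and closed under isomorphic copies and disjoint unions.
\begin{enumerate}
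\item Every pointed model over $\F_0\otimes\F_1$ is bisimilar to a pointed model on a line in which every $2$-cycle of $R_i$ is isomorphic to a $2$-cycle in $\F_i$.
\item If all $i$-junctions of a line are isomorphic to $2$-cycles in $\F_i$, for $i=0,1$, then the line is a generated subframe of a frame in $\F_0\otimes\F_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $f(0)$ be the given world, and proceed outwards in both directions.
Suppose $n'$ follows $n$ across an $i$-junction.
Let $f(n')$ be the unique $R_i$-successor of $f(n)$ other than $f(n)$, and stop if there is none.
By thinness, the $R_i$-successors of $f(n')$ are among $f(n)$ and $f(n')$.
So copying edges, loops and valuations makes $f$ a bounded morphism on its domain.
Leave the other integers isolated.

(2) In a thin class, every $2$-cycle is a whole connected component.
Take $\lambda$ copies of frames of $\F_i$ containing the required $2$-cycles, for a large infinite cardinal $\lambda$.
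Their union consists of a copy of the $R_i$-reduct of the line and a separate part with $\lambda$ worlds.
Identify the two separate parts by any bijection.
\end{proof}

\paragraph{Finite semigroups}
Let $\Sg$ be a finite semigroup and $\Sg^1$ its extension by a unit.
Write $x\leq_\J y$ if $x\in\Sg^1y\Sg^1$, and $x\mathrel\J y$ for the induced equivalence.
We use three standard facts \cite{pin}.
\begin{enumerate}
\item[(G1)] If $xy\mathrel\J x$, then $x\in xy\Sg^1$. If $xy\mathrel\J y$, then $y\in\Sg^1xy$.
\item[(G2)] If $xy\mathrel\J y\mathrel\J yz$, then $xyz\mathrel\J y$.
\item[(G3)] If $x\mathrel\J y\mathrel\J xy$, then $x\Sg^1=e\Sg^1$ for some idempotent $e$.
\end{enumerate}

\section{Evaluation games as products of boxes}\label{sec:boxes}
Fix an automaton $\A$.
All games in this section use only priorities of $\A$.

A \emph{phase} is a parity game with an initial position and finitely many terminal positions called \emph{exits}.
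The \emph{outcome} of a play which reaches an exit is that exit together with the highest priority seen.
A strategy \emph{keeps} a set $O$ of outcomes if every play following it has its outcome in $O$, or is won by the strategy's owner without reaching an exit.
In this case $O$ is a \emph{promise} of that player.
By positional determinacy, a promise can be kept while remembering only the highest priority so far.
Moreover, $O$ is not a promise of $\V$ iff its complement is a promise of $\R$.
Two phases are \emph{equivalent} if they have the same promises.

Suppose a game is a succession of phases, where each exit determines the next phase.
In the \emph{promise game} of a player, that player names a promise for the current phase, and the opponent picks an outcome from it.

\begin{lemma}\label{lem:phases}
A player wins the game iff they win their promise game.
Hence replacing phases by equivalent ones preserves the winner, and also the promises if the whole game has exits.
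This holds even if the replacement is chosen anew whenever a phase is entered.
\end{lemma}
\begin{proof}
A player who wins their promise game wins the game by keeping each promise.
If $\V$ loses her promise game, fix a positional winning strategy for $\R$ in it.
For each phase, let $O$ be the set of his possible answers.
The complement of $O$ is not a promise of $\V$, so $O$ is a promise of $\R$.
By naming these sets he wins his own promise game.
For the promises of the whole game, add the highest priority so far to the positions.
\end{proof}

A \emph{box} is a finite game with one entry and one exit for each side, left or right, and each state of $\A$.
The product $xy$ joins the right exits of $x$ to the left entries of $y$, and the left exits of $y$ to the right entries of $x$.
The mirror image of $x$ is $x^*$.
We identify boxes which are equivalent from every entry.
By Lemma \ref{lem:phases}, they form a finite semigroup $\Sg$, and $(xy)^*=y^*x^*$.

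The evaluation game on a line is a chain of boxes.
The box of a world is the part of the game between arrival at that world and the next modal move.
The box of a junction performs the move: the owner of the current state chooses one of the available sides.
Its positions have the least priority.
We write $c$ for the box of a junction of type $\tC$, and $h$ for type $\tD$.

We compare games by \emph{couplings}.
Suppose $O$ is a promise of $\V$ in one game but not in another.
Play both at once, with one token in each.
Let $\V$ keep $O$ in the first game, and let $\R$ keep the complement in the second.
When both positions have the same owner, one token, the \emph{leader}, is moved by a strategy, and we may move the other as we like.
We get a contradiction if we can make the plays see the same priorities, and either end alike or both continue forever.

\begin{lemma}\label{lem:mirror}
There is $m_0$, depending only on $\A$, such that the following hold for every box $s$ and $z=cscs^*$.
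\begin{enumerate}
\item Number the displayed copies of $c$ in $z^mc$ from $0$ to $2m$.
If $i,j\in[m_0,2m-m_0]$ have the same parity, then starting in a given state at copy $i$ is equivalent to starting in that state at copy $j$.
\item $z^m=z^{m+1}$ for all large $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Choose $\pi$ such that $x^\pi$ is idempotent for all $x\in\Sg$, and let $m_0=4\pi$.
The promises at a copy depend only on the products to its left and to its right.
So they agree at copies $l$ and $l+2\pi$ whenever both lie in $[2\pi,2m-2\pi]$.

We may assume $j=i+2$.
Couple the two plays so that the tokens are always mirror images with respect to copy $i+1$.
Stop if they meet at that copy, or if they reach the copies $i+1\pm\pi$.
In both cases they have the same state, the same highest priority so far, and the same promises, which is a contradiction.
If we never stop, neither token exits and the two plays have the same winner, which is also a contradiction.

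(2) Let $a=3m_0$ and $b\in\{m_0,m_0+1\}$.
Cut the plays of $z^{a+b}c$ into phases.
A left phase starts at a left entry or at copy $2b$, and ends at a left exit or at copy $2a$.
A right phase starts at a right entry or at copy $2a$, and ends at a right exit or at copy $2b$.
Left phases are played in $z^a$, so by (1) their promises do not depend on $b$.
Right phases are their mirror images.
Lemma \ref{lem:phases} gives $z^{4m_0}c=z^{4m_0+1}c$.
Now multiply by $scs^*$.
\end{proof}

The next lemma lets us imitate a junction of type $\tC$ using only the types $\tD$ and $\tU$.

\begin{lemma}\label{lem:peak}
For every box $s$ there is an even $L$ such that $d^*hd=d^*cd$, where $d=s^*(hshs^*)^{L/2}$.
\end{lemma}
\begin{proof}
In both products, call the factors $s$ and $s^*$ \emph{cells}, and number them from $-L$ to $L+1$.
Junction $k$ lies between cells $k$ and $k+1$.
Junction $0$ is the central $h$ or $c$, and every other junction has its loop on the side facing the centre.
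Cells $0$ and $1$ form the \emph{top}.
The other cells form two \emph{slopes} of length $L$.
Choose $L$ so that slopes of lengths $L,2L,3L,\dots$ are equal in $\Sg$.
By Lemma \ref{lem:phases}, we may choose any of these lengths whenever a token enters a slope.

We couple the games so that both tokens are always at the same position of $s$, up to mirror image.
They then always meet junctions of the same parity.
At first they copy each other, until they exit or reach the top.
They then enter \emph{free mode}, in which the token that we move stays in its cell whenever it has a loop, except at the gates defined next.

When a token $x$ enters a slope in free mode, we choose a distant junction $G$ on that slope with $L\mid G$.
We call it the \emph{gate} of $x$, and give the slope length $|G|+L$.
The part beyond the gate is then a copy of the original part beyond junction $0$ on the same side.
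We will ensure that $x$ crosses its gate only in a step which leaves the other token $y$ in the top cell on the side of $x$.
After such a step the tokens copy each other, with $y$ using slopes of length $L$.
If $x$ comes back across its gate, free mode resumes.
Thus the tokens can only exit together, as required.

It remains to control the crossing.
Let $g$ be the number of junctions between $x$ and its gate, and let $y$ be in cell $k$.
Put
\[
\delta=\begin{cases}
-k&\text{if }k\leq0,\\
k+1&\text{if $k\geq1$, $y$ plays in $d^*hd$, and $x$ is on the right slope},\\
k-1&\text{otherwise.}
\end{cases}
\]
The outward junction of $x$ has the parity of $g$.
The inward junction of $y$, which is junction $0$ for top cells, has the parity of $\delta$.
In free mode we maintain $\delta\leq g$ for each token $x$ on a slope.
This holds initially because the gate is distant.
There are three kinds of steps.

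\emph{Case 1: $x$ meets its inward junction.}
Then $x$ must cross it, so $g$ grows by one.
The value $\delta$ grows by at most one, except that it may jump from $0$ to $2$ at junction $0$.
In that event $g$ was odd, so now $g\geq2$.

\emph{Case 2: both tokens meet their outward junctions.}
Then $\delta<g$ by parity.
Both tokens have loops, so at most the leader moves.

\emph{Case 3: $x$ meets its outward junction and $y$ its inward junction.}
If $\delta>0$, then $y$ has no loop there and $\delta$ decreases.
So assume $\delta=0$; then $g$ is even.
If $g\geq2$, the invariant survives, since $\delta$ changes only when $y$ leads, and then $x$ stays.
Finally let $g=0$.
If $x$ leads across its gate, we put $y$ in the required top cell.
This is possible, since the only unavailable move is to stay in cell $1$ of $d^*hd$, and asking for it would mean $\delta=2$.
If $y$ leads, then $x$ stays, unless $\delta$ would jump to $2$.
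In that event $y$ has reached the required cell, and we move $x$ across its gate.

When $x$ returns across its gate, $y$ has just met junction $0$ from the side of $x$.
So $\delta=g=0$, and the invariant holds again.
\end{proof}

\section{Marker formulas}\label{sec:formulas}
Let $w$ be a bi-infinite word over $\{\tS,\tC\}$ or over $\{\tD,\tU\}$.
The \emph{necklace} $\Nk(w)$ is the line whose $1$-junctions all have type $\tC$ and whose $0$-junctions spell $w$.
We call the $0$-junctions \emph{edges} and the $1$-junctions \emph{vertices}, so that edge $j$ has type $w_j$ and joins the vertices $j-1$ and $j$.
Let $[j]$ be the set of worlds in the vertices $i<j$.
The mirror image $u^*$ of a word is obtained by reversing it and exchanging $\tD$ with $\tU$.

According to the alphabet, define three words of length four:
\[
\begin{array}{c|ccc}
 & \theta & \theta_a & \theta_b\\\hline
\{\tS,\tC\} & \mathtt{CCCC} & \mathtt{SCCS} & \mathtt{SSSS}\\
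\{\tD,\tU\} & \mathtt{DDUU} & \mathtt{DUDU} & \mathtt{UUDD}
\end{array}
\]
For $N\geq10$ and $\ell\in\{a,b\}$, define the substitutions
\[
\tau(\ell)=\theta^N\,\theta_\ell\,\theta^N,\qquad \sigma(\ell)=(abba)^N\,\ell\ell\ell\ell\,(abba)^N.
\]
These words have length $B=8N+4$ and are their own mirror images.
Fix $k\geq1$ and let
\[
w=\tau\sigma^{k-1}\bigl((abba)^{\mathbb Z}\bigr).
\]
For $1\leq i\leq k$, the word $w$ is a concatenation of \emph{$i$-blocks} $\tau\sigma^{i-1}(\ell)$ of length $B^i$.

Every position of $w$ is a \emph{$0$-block} and a \emph{$0$-marker}.
The \emph{$i$-marker} of an $i$-block is the $(i-1)$-marker in the first of its four central $(i-1)$-blocks.
Its \emph{letter} is the letter $\ell$ of the block.

\begin{proposition}\label{prop:formulas}
For each of the two alphabets there is $\Phi_k(X)\in\Sigma^\mu_k$, independent of $N$, with the following property.
If $j$ is a $(k-1)$-marker, then $\Phi_k$ maps $[j]$ to $[j']$ in $\Nk(w)$, where $j'$ is the least $k$-marker with $j'\geq j$.
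\end{proposition}
\begin{proof}
Consider formulas acting on the sets $[j]$, for $i$-markers $j$.
A \emph{forward} or \emph{backward shift} replaces $j$ by the next or the previous $i$-marker.
A \emph{test} for a property replaces $j$ by the next $i$-marker if $j$ has the property, and leaves it unchanged otherwise.
Conjunctions and disjunctions of tests are tests.
Composing with shifts lets us test a property any fixed number of markers ahead or behind.

For $i=0$, the shifts are $\Diamond_1\Diamond_0X$ and $\Box_1\Box_0X$.
The formula $\Diamond_1\Box_0X$ tests for $\tS$ over the first alphabet and for $\tD$ over the second.
Over the first alphabet, $\Diamond_1\Diamond_0\Diamond_0X$ tests for $\tC$.

To pass from $i$ to $i+1$, let $P$ be the property of being an $(i+1)$-marker, and $P_\ell$ that of being one with letter $\ell$.
We need tests $T_P$, $T_{\neg P}$, and $T_{P_\ell}$.
These properties are determined by the letters of a fixed number of neighbouring $i$-markers.
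So the tests exist whenever both letters can be tested.

The exception is $i=0$ over $\{\tD,\tU\}$, where we can only test for $\tD$.
Take windows of radius $12$ around two positions $j,j'$ in images of $\tau$.
Suppose that every $\tD$ in the first window is matched by a $\tD$ in the second.
Each window meets at most one central word $\theta_\ell$, so there are four consecutive places at which both windows avoid these words.
Both have exactly two letters $\tD$ there, and so they agree there.
Hence $j$ and $j'$ have the same offset within their words $\theta$, $\theta_a$, or $\theta_b$.
These words also have exactly two letters $\tD$ each, so they are equal.
It follows that $j$ and $j'$ agree on $P$ and on $P_\ell$.
Each required test is therefore the disjunction, over the windows with the property, of the conjunction of the tests for their letters $\tD$.

Let $S_+$ and $S_-$ be the shifts for $i$-markers, and put
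\[
\Phi_{i+1}(X)=\mu Y.X\lor T_{\neg P}(Y),\qquad \Psi_{i+1}(X)=\nu Y.X\land S_-(T_P(Y)).
\]
By monotonicity, shifts and tests fix the empty set and the set of all worlds.
So the approximants of these formulas move from $[j]$ forwards and backwards, respectively, until they reach an $(i+1)$-marker.
Thus $\Phi_{i+1}\circ S_+$ and $\Psi_{i+1}\circ S_-$ are shifts for $(i+1)$-markers, and $\Phi_{i+1}\circ T_{P_\ell}$ tests for the letter $\ell$.
By induction, the shifts and tests for $i$-markers lie in $\Sigma^\mu_{i+1}\cap\Pi^\mu_{i+1}$, and $\Phi_{i+1}\in\Sigma^\mu_{i+1}$.
\end{proof}

\section{Strictness}\label{sec:strict}
The formula $\Phi_k$ moves the boundary of $[j]$ by a distance of order $B^k$.
We first show that a $\Pi^\mu_k$-formula without propositional symbols cannot move a boundary that far forward and then stop.
We then reduce arbitrary formulas to this case.

A \emph{front} in $\Nk(w)$ is a set of worlds which contains all edges $i<j$ whenever it meets edge $j$.
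It is \emph{proper} if it is neither empty nor everything.
Its \emph{position} is then the first edge that it does not contain.
Fronts are closed under arbitrary unions and intersections.
They are also closed under the four modalities, which change positions by at most one.
So formulas without propositional symbols map fronts to fronts.

The \emph{$r$-windows} of a tuple $\bar X$ of fronts are the intervals $[j-r,j+r]$, where $j$ is the position of a proper entry.
An \emph{$r$-transport} of $\bar X$ is a strictly increasing map $f$ from the union of these windows to $\mathbb Z$ which preserves the letters of $w$ and is a translation on each window.
It acts on fronts with positions in its domain by translating them, and it fixes the two improper fronts.
This action preserves inclusion, and $f^{-1}$ is an $r$-transport of $f\bar X$.
Let $\Nk_n$ be the restriction of $\Nk(w)$ to the edges $j\leq n$.

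A tuple $F$ of formulas without propositional symbols is \emph{$r$-local} if, for all tuples $\bar X$ of fronts:
\begin{enumerate}
\item[(L1)] the proper entries of $F(\bar X)$ have their positions in $r$-windows of $\bar X$;
\item[(L2)] $F(f\bar X)=fF(\bar X)$ for all $r$-transports $f$ of $\bar X$;
\item[(L3)] if all positions in $\bar X$ are at most $n-r$, then the value of $F$ in $\Nk_n$, at the restriction of $\bar X$, is contained in $F(\bar X)$.
\end{enumerate}
A tuple of transitions without literals is $2$-local.

\begin{lemma}\label{lem:local}
Let $F(\bar X,\bar Y)$ be $r$-local, where $F$ and $\bar Y$ have $m$ entries.
\begin{enumerate}
\item If all positions in $\bar X$ are at most $j$, then all positions in $\nu\bar Y.F$ are at most $j+mr$.
The inclusion in \textup{(L3)} holds for $\nu\bar Y.F$ when $n\geq j+(m+1)r$.
\item If every factor of $w$ of length $m(2r+1)$ occurs in every factor of length $\rho$, then $\mu\bar Y.F$ and $\nu\bar Y.F$ are $(m+2)\rho$-local.
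\end{enumerate}
\end{lemma}
\begin{proof}
(1) Consider the decreasing approximants.
When an entry first becomes proper, its position is within $r$ of a position already present, by (L1).
Afterwards it can only decrease.
So the largest position increases at most $m$ times, each time by at most $r$.
Thus (L3) applies at every stage, and the inclusion follows by transfinite induction.

(2) Put $r'=(m+2)\rho$, and let $\bar Y$ be the least fixed-point at $\bar X$.
Consider a maximal interval $I$ in the union of the $r$-windows of $(\bar X,\bar Y)$, and suppose it contains no window of $\bar X$.
Its length is at most $m(2r+1)$.
If the $\rho$ positions immediately to its left meet no window, then they contain a copy of $I$.
Moving $I$ there and fixing the other windows is an $r$-transport $f$.
By (L2), $f\bar Y$ is a smaller fixed-point at $\bar X$, which is impossible.

So every such $I$ is preceded by another window, after a gap shorter than $\rho$.
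There are at most $m$ such gaps, and the windows of $\bar Y$ have total length at most $\rho$.
Hence each $r$-window of $\bar Y$ lies in an $r'$-window of $\bar X$.
This proves (L1).

An $r'$-transport $f$ of $\bar X$ therefore restricts to an $r$-transport of $(\bar X,\bar Y)$.
So $f\bar Y$ is a fixed-point at $f\bar X$, and it contains the least one.
The same argument for $f^{-1}$ gives equality, which is (L2).
For (L3), the restriction of $\bar Y$ is a prefixed-point in $\Nk_n$.

For the greatest fixed-point, move $I$ to the right to get (L1) and (L2), and use (1) for (L3).
\end{proof}

Fix an automaton $\A$ and a model on $\Nk(w)$.
For a vertex $x$, let $t(x)$ be the set of $1$-modal states from which $\V$ wins at $x$.
This set is the same for both worlds of $x$.
Every $k$-block begins with $(uu^*)^N$, where $u$ is the first half of $\theta$ if $k=1$, and $u=\tau\sigma^{k-2}(ab)$ otherwise.
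We call $uu^*$ a \emph{period}.

\begin{lemma}\label{lem:constant}
There is $m_1$, depending only on $\A$, such that the following holds when $N>m_1$.
On a stretch of consecutive periods where all propositional symbols are false, $t$ is constant outside the first and last $m_1$ periods.
\end{lemma}
\begin{proof}
Let $n=|u|$.
Number the vertices so that $0$ lies between two periods, far from the ends of the stretch.
Let $\|x\|$ be the distance from $x$ to $2n\mathbb Z$.
Apply Lemma \ref{lem:mirror}(1), with $s$ the box of $u$.
It gives $t(x)=t(\|x\|)$ for multiples $x$ of $n$, away from the ends.
The same equation follows for the vertices between them, since they lie in isomorphic phases whose exits have the same winners.
It remains to show that $t$ is constant on $[0,n]$.

We couple plays from vertices $x$ and $y$ in rounds.
In a round, the leader chooses an edge at its vertex, and we choose an edge at the other vertex.
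We then follow an $R_0$-bisimulation between these two edges until the next $1$-modal state.
The relation consisting of all four pairs of endpoints is always such a bisimulation.
If $\V$ wins one play and $\R$ the other, then every round starts with $t(x)\neq t(y)$.
We get a contradiction if, under this assumption, we can keep both tokens in the stretch.

First let the period be $\theta$, so that $n=2$.
We keep $x,y\in[0,4]$.
If the leader chooses an edge inside this interval, so do we.
Otherwise, by symmetry, $x=0$ chooses the edge to $-1$, and $y\in\{1,2\}$.
We choose the edge between $1$ and $2$.
For both alphabets, $\{(0,1),(0,2),(-1,1)\}$ is a bisimulation between these edges.
No round starts at $(-1,1)$, because $t(-1)=t(1)$.

Now let $k\geq2$.
The vertices $0$ and $n$ are centres of factors $\theta^{2N}$.
The previous paragraph applies to these factors, and gives $t(0)=t(1)$ and $t(n-1)=t(n)$.
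We maintain
\[
0\leq y\leq2n\quad\text{and}\quad |x|\leq\|y\|.
\]
At the start of a round the last inequality is strict, as $t(x)\neq t(y)$.
If $\|y\|-|x|\geq2$, any answer preserves the invariant.
If the difference is $1$, then $x\neq0$ and $y\neq n$, again because $t(x)\neq t(y)$.
We then choose the edge towards $0$ if we move $x$, and the edge towards $n$ if we move $y$.
All four pairs of endpoints satisfy the invariant.
Hence $t(x)=t(y)$ for $0\leq x\leq y\leq n$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $p$ be a propositional symbol.
For each of the two alphabets, $\Phi_k(p)$ is not equivalent to any $\Pi^\mu_k$-formula over necklaces.
\end{proposition}
\begin{proof}
Suppose it is equivalent to an automaton $\A$ with $k$ priorities and even maximum.
Let $N$ be large.
In some $k$-block, let $j_0$ be the first $(k-1)$-marker and $j_1$ the $k$-marker.
Interpret $p$ as $[j_0]$ and all other symbols as false.
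Then $\A$ defines $[j_1]$.
This is a union of vertices, so by prefixing $\Diamond_1$ we may assume that the initial state is $1$-modal.

There are $N-1$ periods between $j_0$ and $j_1$, each of length $4B^{k-1}$.
By Lemma \ref{lem:constant}, there are vertices $j_0\leq l<n<2n-l<j_1$ such that:
\begin{itemize}
\item $n-l\geq NB^{k-1}$;
\item the necklace between $l$ and $2n-l$ is symmetric about $n$; and
\item $t$ has a constant value $T$ on $[l,2n-l]$.
\end{itemize}

Define $\A^+$ from $\A$ as follows.
Replace positive literals by $\bot$ and negative literals by $\top$.
Replace the transition $\alpha$ of a $1$-modal state $q$ by $X\lor\alpha$ if $q\in T$, and by $\bot$ otherwise.
Interpret the variable $X$ as $[l+1]$.

In $\Nk(w)$, $\R$ wins $\A^+$ from vertex $j_1$.
He follows his winning strategy for $\A$.
If the play reaches a $1$-modal state at vertex $l$, then this state is outside $T$, and he wins at once.

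In $\Nk_n$, $\V$ wins $\A^+$ from vertex $n$.
She follows her winning strategy for $\A$, folded about $n$.
Every $1$-modal state that she meets between $l$ and $2n-l$ is in $T$, and at vertex $l$ she chooses $X$.

We now apply locality.
Let $1\leq i<k$.
Every factor of $w$ of length at most $NB^{i-1}$ occurs inside an $i$-block, since one which crosses the boundary between two blocks lies in their periodic part.
Both kinds of $i$-block occur among any seven consecutive ones.
So such a factor occurs in every factor of length $8B^i$.

The tuple $F$ of transitions of $\A^+$ is $2$-local.
By Lemma \ref{lem:local}(2) and induction, $\eta_i\bar Y_i\dots\eta_1\bar Y_1.F$ is $O(B^i)$-local for $i<k$ and large $N$.
The implied constants depend only on $\A$.
The outermost fixed-point is a greatest one, so Lemma \ref{lem:local}(1) applies to it.
The front defined by $\A^+$ in $\Nk(w)$ is not everything, and hence lies to the left of $l+O(B^{k-1})$.
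It also contains the set defined by $\A^+$ in $\Nk_n$, which meets vertex $n$.
For large $N$, this contradicts $n-l\geq NB^{k-1}$.
\end{proof}

\begin{proof}[Proof of strictness in the Main Theorem]
By Pacheco's theorem, we may assume that both classes are thin and that Item 3 holds.
Then $\F_0$ has $2$-cycles of both types $\tS,\tC$, or it has one with exactly one loop, which gives the types $\tD,\tU$.
We use necklaces over the corresponding alphabet.

Mark the worlds of a necklace with a fresh symbol $\old$.
We will replace each vertex by a finite path of $2$-cycles between its two worlds.
The new worlds on this path satisfy no symbols.
Let $\widehat\Phi_k$ result from $\Phi_k(p)$ by replacing each $\Diamond_1\varphi$ with
\[
\Diamond_1\mu Y.(\old\land\varphi)\lor(\neg\old\land(\Diamond_0Y\lor\Diamond_1Y)),
\]
and each $\Box_1\varphi$ with the dual construction.
Whichever paths we use, $\widehat\Phi_k$ holds at an old world iff $\Phi_k(p)$ held there in the necklace.
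The shifts and tests for $0$-markers now lie in $\Sigma^\mu_2\cap\Pi^\mu_2$, so $\widehat\Phi_k\in\Sigma^\mu_{k+1}$.

Suppose $\widehat\Phi_k$ is equivalent over $\F_0\otimes\F_1$ to a $\Pi^\mu_k$-formula, with automaton $\A$.
Let $e$ be the box of some $2$-cycle of $\F_1$.
Let $o$ be the box of a new world with its $1$-junction on the left.
Over $\{\tS,\tC\}$, use the path $(eo)\,c\,(eo)^*$.
Over $\{\tD,\tU\}$, use the path $(eoh)\,d^*hd\,(eoh)^*$, where $d$ is given by Lemma \ref{lem:peak} for $s=o^*eo$.
By Lemma \ref{lem:lines}(2), $\A$ and $\widehat\Phi_k$ agree on the resulting lines.

In both cases, the path equals $gcg^*$ in $\Sg$ for some box $g$.
An automaton on the original necklace can simulate $\A$ by playing $g$ in its finite control, and playing the central $c$ as an actual $R_1$-move.
It uses only priorities of $\A$, and by Lemma \ref{lem:phases} it defines $\Phi_k(p)$.
This contradicts Proposition \ref{prop:lower}.
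So $\widehat\Phi_k$ has no equivalent in $\Pi^\mu_k$.

Suppose now that strictness fails at some $k\geq1$.
Then $\widehat\Phi_k$ is equivalent to some $\varphi\in\Sigma^\mu_k$.
For a fresh symbol $p'$, the formula $(p'\land\varphi)\lor(\neg p'\land\neg\varphi)$ is in $\Sigma^\mu_{k+1}$, so it has an equivalent $\psi\in\Sigma^\mu_k\cup\Pi^\mu_k$.
If $\psi\in\Pi^\mu_k$, substitute $\top$ for $p'$.
Otherwise substitute $\bot$ and negate.
Either way we get a $\Pi^\mu_k$-equivalent of $\widehat\Phi_k$, a contradiction.
For $k=0$, no fixed-point-free formula expresses reachability of $p$ on our lines.
\end{proof}

\section{Contracting lines}\label{sec:contract}
From now on, assume that Items 1--3 fail for both orders of the classes.
Both classes are then thin.
Either one class has no $2$-cycle, which we call the \emph{degenerate case}, or the $2$-cycles of each class all have the same type, $\tS$ or $\tC$.
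Fix an automaton $\A$.
\emph{Bounded} will mean bounded in terms of $\A$ alone.

It suffices to consider the pointed lines of Lemma \ref{lem:lines}(1).
A \emph{component} of a line is a maximal interval in which neighbouring worlds form $2$-cycles.
A play which leaves a component never returns to it.
Formulas need not be able to detect where a component ends, so our construction will be allowed to fail at boundedly many places in each component.

A \emph{node} is a boundary between the box of a world and the box of a junction; it belongs to that world.
A \emph{dart} $d$ is a node with a direction, and $\bar d$ is the opposite dart.
Each world has four darts, named by a modality and by whether they point into the world or out of it.
A function from darts to a finite set is \emph{definable} if, for each name and value, a formula of propositional dynamic logic (PDL) says that the dart has that value.
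A relation on darts is \emph{definable} if it is given in the same way by PDL programs.
Equivalently, it is computed by a finite nondeterministic automaton which walks along $R_0,R_1$ and tests PDL formulas.
Recall that PDL formulas are alternation-free.

We will define sets of nodes $N_0\supseteq\dots\supseteq N_r\supseteq N_{r+1}=\emptyset$, where $N_0$ contains all nodes.
A \emph{$j$-link} is the interval between two consecutive nodes of $N_j$.
If $d$ faces a $j$-link, then $d^+$ is the dart at its other end with the same direction.
Some links will be called \emph{good}.
A \emph{$j$-strip} is a sequence of consecutive good $j$-links, no two of which meet at a node of $N_{j+1}$.
Let $\Pal=\{xcx^*\mid x\in\Sg^1\}$.

\begin{lemma}\label{lem:contract}
There are a number $r$ and, for $j\leq r$, definable sets $N_j$, definable maps $\lambda_j$ from darts to $\Sg$, and definable relations $\to_j$, such that in every pointed line the good links can be chosen as follows.
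\begin{enumerate}
\item If $d$ faces a good $j$-link, then $\lambda_j(d)$ is its box, read from $d$.
The $\to_j$-successors of $d$ are $d^+$ and $\bar d$ if $\lambda_j(d)\in\Pal$, and only $d^+$ otherwise.
\item Good links lie within components, and the box of the initial world is not good.
A good $(j+1)$-link consists of good $j$-links.
\item In each component, only boundedly many darts at nodes of $N_j$ fail to face a good $j$-link.
\item In a $j$-strip with at least $2^{j+1}$ links, all products of at least $2^j$ consecutive links lie in one $\J$-class.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I_0=\Sg$, and obtain $I_{j+1}$ by removing the $\leq_\J$-maximal elements of $I_j$.
These sets are ideals closed under $*$.
Choose $r$ with $I_r=\emptyset$.
We also maintain that the product of any $2^j$ consecutive good $j$-links lies in $I_j$.
This makes (4) vacuous for $j=r$.

In the degenerate case, components have at most two worlds, and we call no link good.
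Otherwise, the good $0$-links are the $2$-cycles and the non-initial worlds.
Their boxes are determined by the name of the dart and the valuation.
This defines $\lambda_0$ and $\to_0$, where we add $\bar d$ as a successor whenever (1) requires it.

Suppose stage $j$ is complete, and put $K=2^j$.
If $\chi$ is definable and $d$ faces a good $j$-link, then $\chi(d^+)$ can be defined at $d$.
Indeed, it is the value different from $\chi(\bar d)$ taken at a successor of $d$, if there is one, and it is $\chi(\bar d)$ otherwise.
By iterating, we can read the boxes of any fixed number of good links ahead.

\emph{The new nodes.}
At each node of $N_j$, compute in this way the product of the $2K$ links centred at it.
Let $N_{j+1}$ consist of the nodes where the result is not a maximal element of $I_j$.
Call a $(j+1)$-link good if its $j$-links, and the $K$ further $j$-links on each side, are all good.

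Then (2) is clear.
A dart at a node of $N_{j+1}$ can fail to face a good link for two reasons.
There may be no further node of $N_{j+1}$ ahead in the component, which accounts for at most two darts.
Otherwise a failure from stage $j$ occurs in its link or within $K$ many $j$-links of it, and each old failure accounts for boundedly many new ones.
This proves (3).
The middle node of $2K$ consecutive good $(j+1)$-links has a correctly computed product in $I_{j+1}$, so the product of these links is in $I_{j+1}$.

In a $j$-strip, the product of any $2K$ consecutive links is maximal in $I_j$.
Its factors of at least $K$ links are in $I_j$, and hence in the same $\J$-class.
Neighbouring windows share such a factor.
Together with (G2), this proves (4) for $j$.

\emph{Walks.}
It remains to define $\lambda_{j+1}$ and $\to_{j+1}$.
Let $\chi(d)$ be the empty list at nodes of $N_{j+1}$.
At other nodes of $N_j$, let it list the boxes of the $j$-links ahead of $d$ up to the next node of $N_{j+1}$, cut off after $K$ entries.
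Fix a good $(j+1)$-link with box $v$.
Within it, $\chi$ is computed correctly by looking ahead as above.

A \emph{walk} starts at the left end and repeatedly passes from $d$ to a $\to_j$-successor $d'$ with $\chi(d')=\chi(d^+)$.
It stops when it next reaches $N_{j+1}$.
Its \emph{value} is the product of the labels $\lambda_j(d)$ that it reads.
A walk can always go straight on.
It can turn back precisely at the links whose box is in $\Pal$ and for which $\chi(\bar d)=\chi(d^+)$.
Call these links \emph{mirrors}.
Let $g_1,g_2,\dots$ be their boxes from left to right, and let $P_i\in\Sg^1$ be the product of the links before the $i$th mirror.

We claim that, whenever a walk is about to read the $i$th mirror from either side, its value is $P_i$.
This is clear if there is only one mirror.
A mirror whose lists have fewer than $K$ entries is the centre of the whole link and is the only mirror.
So we may assume that each mirror has $K$ links on each side, arranged symmetrically.

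Let $y$ be the product of the links between mirrors $i$ and $i+1$, and put $z=g_iyg_{i+1}y^*$.
Since $P_{i+1}=P_ig_iy$, the claim follows by induction along the walk once we show $P_iz=P_i$.
Let $u$ be the product of the $K$ links just before mirror $i$.
It suffices to prove $uz=u$.

The product $uz^n$ is read while going back and forth between the two mirrors.
Any $K+1$ consecutive labels read in this way are also read along a straight path in the strip.
To see this, undo the turns one by one, starting with the last, using the symmetry around each mirror.
Some product in the $\J$-class of the strip is symmetric, so this class is closed under $*$.
Thus (G2) gives $uz^n\mathrel\J u$.

Undoing turns in reverse time shows that the last $K$ labels of $uz^n$ are those of a straight approach to mirror $i$.
Their product is $u$.
By (G1), $u=xuz^n$ for some $x\in\Sg^1$.
Write $g_i=pcp^*$ and $g_{i+1}=qcq^*$, and put $s=p^*yq$.
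Then
\[
z^n=p\,(cscs^*)^{n-1}\,cscq^*y^*.
\]
By Lemma \ref{lem:mirror}(2), $z^n=z^{n+1}$ for large $n$.
Hence $uz=xuz^{n+1}=xuz^n=u$, which proves the claim.

So every walk to the right end has value $v$.
Every walk returning to the left end has value $v'=P_1g_1P_1^*\in\Pal$.
The value $v'$ is definable, since a walk is deterministic up to the first mirror.
The set of values of all walks is also definable.
This determines $v$: it is the value of a walk different from $v'$, if there is one, and $v'$ otherwise.
If there are no mirrors, it is the value of the only walk.
For the initial dart $d$, put $\lambda_{j+1}(d)=v$.
Let $\to_{j+1}$ lead from $d$ along all walks of value $v$, and also to $\bar d$ if $v\in\Pal$.
This gives (1).
\end{proof}

\section{Finishing the proof of the Main Theorem}\label{sec:collapse}
We now let the players skip over links, and then replace the parity condition by a condition of fixed complexity.

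\paragraph{The accelerated game}
The \emph{level} of a node is the largest $j$ such that the node is in $N_j$.
The accelerated game begins like the evaluation game.
Whenever it reaches a dart $d$ at a node of level $l$, each player names a number in $\{-1,\dots,l\}$.
A player who names less than $l$ is said to \emph{object}.
Let $j$ be the smaller number.
If $j=-1$, the $0$-link in front of $d$ is played by the rules of $\A$.
Otherwise the players use a fixed finite game representing $\lambda_j(d)$, as follows.
\begin{itemize}
\item If $\lambda_j(d)\notin\Pal$, an exit on the near side leads to $\bar d$.
An exit on the far side leads to a $\to_j$-successor of $d$ chosen by $\V$.
\item If $\lambda_j(d)=xcx^*$, we use a representative of this shape, starting in a copy of $x$ attached to $d$.
Its outer exits lead to $\bar d$.
At $c$, the owner of the state chooses a $\to_j$-successor $d'$ of $d$.
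The dart $d$ is replaced by $\overline{d'}$, and the play re-enters $x$ from the inner side.
\end{itemize}
On a good link, this is a phase equivalent to the link, by Lemma \ref{lem:contract}(1).

\paragraph{Flags}
Each player has five \emph{flags}, which they may raise after any move.
Given a flag, list the highest priorities seen between its consecutive raisings.
Fix a number $\kappa$.
A flag of $\V$ is \emph{convincing} if this list is infinite and some tail has no factor whose maximum is odd and occurs at least $\kappa$ times.
For flags of $\R$, replace odd by even.
A player with a convincing flag wins according to the parity condition.

We use the following criterion, stated for $\V$.
\begin{itemize}
\item[($\dagger$)] Suppose a tail of a play contains infinitely many \emph{events}, each with one of $n$ names, and the highest priority between any two events with the same name is even.
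Cut the tail into finite batches, and raise a flag at the end of each batch containing an event.
If $\kappa\geq2n+1$, this flag is convincing.
\end{itemize}
Indeed, suppose a factor has odd maximum $p$, occurring $2n+1$ times.
Pick an event in the first, third, fifth, \dots\ of the corresponding intervals of the play.
Two of these events have the same name, and the highest priority between them is $p$.

\begin{lemma}\label{lem:flags}
There is a bounded $\kappa$ such that the winner of the evaluation game has a winning strategy in the accelerated game with the following property.
In every infinite play where the winner objects infinitely often, or the opponent objects only finitely often, some flag of the winner is convincing.
\end{lemma}
\begin{proof}
By symmetry, let the winner be $\V$.
She always names the largest $j$ such that the current dart faces a good $j$-link, or $-1$ if there is none.
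So only good links are ever replaced by representatives.

Call a node of level $j$ \emph{special} if one of its darts does not face a good $j$-link.
She objects only at special nodes, and each component has boundedly many of them.
No special node lies inside a good link, and both ends of a $0$-link which is not good are special.

The special nodes cut the line into \emph{pieces}, each with at least one end.
Each piece is a single $0$-link or a strip.
Indeed, tile a piece consisting of good $0$-links by maximal good links.
If two tiles meet at a node of level $j$, then this node is not special, so the tiles are its two $j$-links.
Hence all these meeting nodes have the same level.

$\V$ follows a positional winning strategy in her promise game over the pieces.
She keeps a promise for a strip by naming promises for its links, as described below.
She keeps a promise for a good $j$-link by playing in its representative, or in the actual box if $j=0$ and $-1$ is chosen.
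If $j>0$ and a smaller number is chosen, she treats the link as a $(j-1)$-strip and proceeds recursively.
By induction on $j$ all promises are kept, so she wins.

\emph{Plays which visit special nodes infinitely often.}
She raises flag 1 at every such visit.
If the play eventually stays in one component, then ($\dagger$) applies, with darts and states as names.
This is because her strategy over the pieces is positional and winning.

Otherwise the play crosses infinitely many one-way junctions, all in the same direction.
Colour each pair of one-way junctions on that side by a set of triples $(q,q',p)$.
A triple is included if some play following her strategy over the pieces crosses the two junctions in states $q$ and $q'$, with highest priority $p$ in between.
By Ramsey's theorem, she can fix an infinite homogeneous set of junctions for each such side in advance.
If $(q,q,p)$ is in its colour, then $p$ is even, since these parts of plays can be concatenated into an infinite play following her strategy.
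She raises flag 2 when a chosen junction is crossed, and ($\dagger$) applies with states as names.

This covers all plays in which she objects infinitely often.
In the remaining plays that we must consider, eventually nobody objects.
Such a play ends up in a single finite game of bounded size, or in a single strip whose links are from then on all played in their representatives.
She raises flag 5 after every move.
By ($\dagger$), it is convincing whenever the tail of the play uses boundedly many positions and memory values of her strategy.
This deals with single games, and with $j$-strips of fewer than $4K$ links, where $K=2^j$.

\emph{The strategy on a long strip.}
Suppose the strip is entered from the left, with promise $O$.
Cut it into at least four \emph{chunks} of between $K$ and $2K$ links, with boxes $u_1,u_2,\dots$, and put $x_i=u_1\cdots u_i$.
All these elements are $\J$-equivalent by Lemma \ref{lem:contract}(4).
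By (G1) and (G3), there is an idempotent $e$ with $x_i\Sg^1=e\Sg^1$ for all $i$.
For $i\geq2$, choose $a_i$ with $x_ia_i=e$, and put $y_i=u_ia_i$.
Then
\[
x_{i-1}y_i=e\quad\text{and}\quad y_ix_i=u_i.
\]
For the second equation, write $u_i=bx_i$ by (G1); then $y_ix_i=bx_ia_ix_i=bex_i=u_i$.

Replace each chunk $u_i$, for $i\geq2$, by $y_ix_i$, using fixed representatives.
Regroup this \emph{virtual strip} into boxes $E_i=x_iy_{i+1}$ of bounded size, all equal to $e$ in $\Sg$.
If there is a last chunk $u_m$, include the leftover $x_m$ in the last box, which is then equal to $x_m$.

A \emph{plan} for a box assigns promises to pairs consisting of an entry and the highest priority so far.
A sequence of plans is \emph{successful} if all resulting plays keep $O$ and never reach an undefined promise.
Success is expressible in monadic second-order logic.
So, by B\"uchi's theorem \cite{gtw}, the successful sequences form a regular or $\omega$-regular language.

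By positional determinacy, there is a successful sequence for $e^\omega$ in the infinite case, and for each $e^Mx_m$ in the finite case.
Hence there is one of the form $\alpha\gamma^\omega$, or, by pumping, there are $\alpha,\gamma,\zeta$ such that $\alpha\gamma^n\zeta$ is successful for all $n$.
We may take these words non-empty.
They cover products equal to $e$, $e$, and $x_m$, respectively.
Taking their sets of outcomes as promises, we may therefore regard each as a single plan.
$\V$ uses $\alpha$ for the first box, $\zeta$ for the last box if there is one, and $\gamma$ for all other boxes.

On entering a real chunk, she promises the set of outcomes that this virtual strategy can produce there.
When the real chunk is left, she extends the virtual play by a fixed path with the same outcome.
These passages are the batches for ($\dagger$); each has the same highest priority in both plays.
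Her memory for the strip is bounded.
Flags 3 and 4 will refer to events of the virtual play in the innermost strip in progress.

\emph{Plays which stay in a long strip.}
The events for flag 3 are the entries into the first or last box.
If there are infinitely many, then ($\dagger$) applies, with the box, the entry and the highest priority so far as the name.

Otherwise the virtual play eventually stays in one box, or follows a path in the graph $\Gamma$ of the plan $\gamma$.
The vertices of $\Gamma$ are the arguments of the plan.
Its edges are the promised outcomes, each with a priority and a displacement $\pm1$.
Call an edge \emph{safe} if every closed walk through it has even highest priority.
The events for flag 4 are the uses of safe edges, named by those edges.
If there are infinitely many, then ($\dagger$) applies again.

We claim that in all other cases some tail of the virtual play is confined to boundedly many boxes.
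The real play is then confined to boundedly many chunks, and flag 5 is convincing.

Let $\Gamma'$ be the strongly connected graph of the edges used infinitely often.
Its highest priority is even, and an edge with that priority is not safe.
So $\Gamma'$ meets a closed walk whose highest priority is odd and exceeds all priorities in $\Gamma'$.
We can take this walk of bounded length.

Suppose every tail ranges over very many boxes, compared with the size of $\Gamma$.
Then $\Gamma'$ has a simple cycle of positive displacement.
If the strip is finite, it also has one of negative displacement.
Combine these cycles, a tour of $\Gamma'$, and the odd walk, with suitable multiplicities.
We get a closed walk of bounded length through all vertices of $\Gamma'$, with odd highest priority.
Its displacement is zero if the strip is finite, and non-negative if it is infinite.
Starting from a point of the tail far from the ends of the strip, $\R$ can repeat this walk forever against the plans.
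This contradicts their success, and proves the claim.
\end{proof}

\begin{proof}[Proof of the collapse in the Main Theorem]
Change the winning condition for infinite plays of the accelerated game.
Now $\V$ wins iff
\begin{itemize}
\item one of her flags is convincing; or
\item $\R$ objects infinitely often and none of his flags is convincing.
\end{itemize}
The strategies of Lemma \ref{lem:flags} are still winning.
If $\V$ follows hers, no flag of $\R$ is convincing, and she has a convincing flag unless he objects infinitely often.
If $\R$ follows his, no flag of $\V$ is convincing, and he has a convincing flag if he objects infinitely often.

For each flag, finitely many counters up to $\kappa$ can detect a forbidden factor, give a signal, and restart.
The flag is convincing iff it is raised infinitely often and its signal is given finitely often.
So the new condition is a fixed Boolean combination of $21$ conditions of the form ``this happens infinitely often''.
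It is recognized by one deterministic parity automaton, which does not depend on $\A$ or on the classes.

The whole game can now be implemented by an automaton.
$\V$ announces levels and labels, and $\R$ may challenge an announcement by evaluating its PDL formula.
A move along $\to_j$ is carried out step by step by the player who makes it.
That player loses if a challenged test fails or if the move never ends.
Since PDL is alternation-free, plays which stay in a challenge or in such a move are decided by two further priorities, placed below all others.

The resulting automaton has an absolutely bounded number of priorities.
It agrees with $\A$ on all lines under consideration, and so over $\F_0\otimes\F_1$ by Lemma \ref{lem:lines}(1).
Thus every formula has an equivalent in $\Sigma^\mu_{n_*}$ for an absolute constant $n_*$, and the hierarchy is not strict.
\end{proof}

The Corollary follows.
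Symmetric frames with components of at most two worlds form a mixed class.
A class of reflexive frames or of irreflexive frames is not mixed.
Neither is a class of transitive frames, since there every world on a $2$-cycle is reflexive.

The Main Theorem decides strictness, but it does not locate the level of the collapse.
We leave this as a problem.

\begin{problem}
What is the least possible value of $n_*$?
For which pairs of thin classes is every $\mu$-formula equivalent over the fusion to an alternation-free one?
\end{problem}

\end{document}
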